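# Limits of Last-Iterate Stationarity for Parallel Stochastic Optimization with Gradient Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omidvar, Liu, Lau, Tsang and Pakravan minimize a smooth, possibly non-convex expectation over a compact convex set. Their method averages stochastic gradients with weights $\omega_k$ and takes projected steps with step-sizes $\alpha_k$. Their analysis makes the stationarity residual small along a subsequence. We determine when this extends to the whole sequence, in every Hilbert space and for all step-sizes they allow. For noise of bounded variance and regular weights, a class that includes $\omega_k=k^{-a}$ with $1/2<a<1$, the exact condition is $\sum_k\omega_k^{3/2}<\infty$.

When the series diverges, we construct a linear problem in $\ell^2$ with bounded i.i.d. noise and deterministic nonincreasing step-sizes, which at times drop very fast. With probability arbitrarily close to one, the iterates converge to a minimizer and the gradient estimates converge to the true gradient, yet the residual exceeds an absolute constant infinitely often. The same series decides whether finite-dimensional stochastic linear programs have a dimension-free last-iterate guarantee for all admissible step-sizes. The failure cannot occur on a fixed finite-dimensional problem, or with regular power-law weights and power-law step-sizes.

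## I. Introduction

Many problems in learning, signal processing and resource allocation have the form

$$\min_{x\in X}\;F(x)=\mathbb E[f(x,\zeta)],\tag{1}$$

where $F$ is accessible only through samples. Finite sums are a special case. Such problems often have many variables, so guarantees that do not depend on the dimension are especially useful.

For non-convex $F$, progress is measured by stationarity. Writing $N_X(x)$ for the normal cone, we use the *residual*

$$r(x)=\operatorname{dist}\big(0,\nabla F(x)+N_X(x)\big).$$

This is the steepest rate of feasible descent at $x$. Exact gradient projection drives it to zero [1]. On a polyhedron, a sequence converging to a nondegenerate stationary point identifies the active constraints in finite time exactly when its residual tends to zero [2].

Omidvar et al. [3] proposed a parallel method that averages gradients but not iterates. They show that its gradient error vanishes [3, Lemma 4] and that $\|x_k-x_{k-1}\|/\alpha_k\to0$ along a subsequence [3, Lemma 5]. Together these give $\liminf_k r(x_k)=0$, which underlies their Theorem 1. We ask whether the subsequence can be removed.

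### A. Stochastic Gradient-Based Algorithms

For proximal stochastic gradient descent, Li and Milzarek [4] prove almost sure convergence of a weaker measure, the natural residual. The residual $r$ can fail to converge even on an interval, because individual samples keep pushing the iterate off the boundary [5]. The identification results of [6] use vanishing errors and step-sizes bounded away from zero. Qiu, Jiang and Milzarek [7] control $r$ and obtain identification with diminishing steps, using a different algorithm based on the normal map.

### B. Gradient Averaging

Gradient averaging goes back to Gupal and Bazhenov [8] and Ruszczyński [9]. Yang et al. [10] combine it with iterate averaging for multi-agent problems. The result closest to ours is by Gao, Rodomanov and Stich [11]. They study the recursion of [3], with $\alpha_k$ and $\omega_k$ of the same order, and obtain an optimal dimension-free bound on $\mathbb E\,r^2$ at a *randomly selected* iterate. That bound does not control the last iterate.

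### C. Lower Bounds and Counterexamples

The last-iterate lower bounds in [12]–[14] concern objective values of stochastic gradient and subgradient methods. From [12] we borrow the device of continually using new coordinates. Building a convex problem around a prescribed trajectory is also an established technique [15], [16]. Our difficulty is that the trajectory must respond to the samples, although the set and the step-sizes are fixed in advance.

### D. Contributions of This Paper

- **A counterexample with i.i.d. noise.** For every regular weight sequence with $\sum\omega_k^{3/2}=\infty$, we construct a linear problem in $\ell^2$ and admissible step-sizes for which the subsequence in [3, Lemma 5] cannot be removed.
- **A matching convergence theorem.** For regular weights with $\sum\omega_k^{3/2}<\infty$, the residual tends to zero almost surely. This holds for smooth non-convex objectives, noise of bounded variance and all admissible step-sizes, in any separable Hilbert space.
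- **A lower bound for large finite problems.** For regular weights, the same series decides whether the residual vanishes uniformly over normalized finite-dimensional linear programs, for all admissible step-sizes.

Section II formulates the problem, Section III states the results, Section IV builds the example, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

Let $H$ be a real separable Hilbert space, of finite or infinite dimension. In [3], the feasible set is a product $X=X_1\times\dots\times X_I$, and each agent projects onto its own factor. This is the same as projecting onto $X$, so we work with the joint variable.

**Assumption 1 (Problem structure).** The set $X\subset H$ is compact and convex. The function $F$ is continuously differentiable, and $\nabla F$ is $L$-Lipschitz on $X$.

## III. Last-Iterate Stationarity of the Parallel Algorithm

### A. Algorithm Description

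Starting from $x_0\in X$ and $h_0=0$, Algorithm 1 of [3] computes

$$h_k=(1-\omega_k)h_{k-1}+\omega_k\big(\nabla F(x_{k-1})+\xi_k\big),\qquad x_k=\operatorname{proj}_X(x_{k-1}-\alpha_kh_k),\tag{2}$$

where $\xi_k$ is the sampling error. Let $\mathcal F_k$ be the history through iteration $k$, and define the scaled step

$$v_k=(x_{k-1}-x_k)/\alpha_k .$$

### B. Convergence Analysis

We use the assumptions of [3], taking the variance bound to be uniform.

**Assumption 2 (Noise).** Almost surely, $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le\bar\sigma^2$.

**Assumption 3 (Weights and step-sizes).** The deterministic sequences $\omega_k\in(0,1]$ and $\alpha_k>0$ satisfy:

- (a) $\omega_1=1$, $\sum\omega_k=\infty$ and $\sum\omega_k^2<\infty$;
- (b) $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_k/\omega_k\to0$.

We call step-sizes satisfying (b) *admissible*. We call weights satisfying (a) *regular* if

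$$0\le \frac1{\omega_{k+1}}-\frac1{\omega_k}<1\ \text{ for all }k,\qquad \frac1{\omega_{k+1}}-\frac1{\omega_k}\to0.\tag{3}$$

The weights $k^{-a}$ with $1/2<a<1$ are regular. Our main result is the following.

**Theorem 1 (Counterexample).** There is an absolute constant $c_0>0$ with the following property. Let the weights be regular with $\sum\omega_k^{3/2}=\infty$, and let $0<\delta<1$. Then there exist

- a compact convex subset $X$ of the unit ball of $\ell^2$ and a point $x_0\in X$,
- a unit vector $g$ and a mean-zero random vector $\xi$ with $\|\xi\|\le1/10$, and
- nonincreasing admissible step-sizes,

such that the following holds. Run (2) on $f(x,\xi)=\langle g+\xi,x\rangle$ with one i.i.d. sample per iteration. With probability at least $1-\delta$, the iterates converge to a minimizer and $h_k\to g$, but

$$\limsup_k r(x_k)\ge c_0,\qquad \limsup_k\|v_k\|\ge c_0 .$$

The next theorem shows that the condition on the weights is exact. It also explains why the example needs infinite dimension and very small step-sizes.

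**Theorem 2 (Convergence of the whole sequence).** Under Assumptions 1–3, $v_k\to0$ and $r(x_k)\to0$ almost surely in each of the following cases:

- (a) The weights are regular and $\sum\omega_k^{3/2}<\infty$.
- (b) The weights are regular, $\omega_k=O(k^{-a})$, and $\alpha_k\ge\exp(-k^\kappa)$ for all large $k$, where $0<\kappa<a-1/2$.
- (c) The space $H$ is finite-dimensional.

The convergence in (c) need not be uniform in the dimension. Let $\mathcal L$ be the class of problems with $f(x,\xi)=\langle g+\xi,x\rangle$, where $\|g\|\le1$ and the noise is i.i.d., has mean zero and satisfies $\|\xi\|\le1$. The set $X$ is any polytope in the unit ball of any $\mathbb R^d$, and $x_0\in X$ is arbitrary.

**Theorem 3 (Finite-dimensional linear programs).** Let the weights be regular. Then

$$\lim_{k\to\infty}\ \sup_{\mathcal L}\ \mathbb E\,r(x_k)^2=0$$

holds for every admissible step-size sequence if and only if $\sum\omega_k^{3/2}<\infty$. If the series diverges, some nonincreasing admissible sequence makes the upper limit at least $c_0^2/2$.

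For $\omega_k=k^{-a}$, the critical exponent is therefore $a=2/3$, and the endpoint lies on the side of failure.

### C. Comparison with the Existing Results

Theorem 1 is consistent with the conclusions of [3], since its iterates do converge. It shows that converging iterates, converging values and a consistent gradient estimate together do not force the residual to vanish. Theorem 3 shows that, under Assumption 3 alone, there is no vanishing dimension-free bound on the last-iterate residual, in contrast with the random-iterate bound of [11].

Theorem 2 identifies a benefit of omitting iterate averaging. Take $F(x)=x$ on $[0,1]$. A scheme that averages iterates with weights below one, as in [10], never reaches the boundary from an interior start. Its residual is always one, whereas the residual of (2) tends to zero.

## IV. An Example in Large-Scale Stochastic Linear Optimization

### A. The Mechanism

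Define

$$\omega_{k,i}=\omega_i\prod_{j=i+1}^k(1-\omega_j),\qquad e_k=\sum_{i=1}^k\omega_{k,i}\xi_i .$$

For fixed $k$, the numbers $\omega_{k,i}$ sum to one. Under (3) they are nondecreasing in $i$, and strictly increasing once positive. Hence

$$\sum_i\omega_{k,i}^2\le\omega_k .\tag{4}$$

Condition (3) also gives $k\omega_k\to\infty$. Moreover, for each fixed $M$, it gives $\omega_i/\omega_k\to1$ uniformly over $|i-k|\le M/\omega_k$.

For a linear objective, $h_k=g+e_k$ and $h_k-h_{k-1}=\omega_k(\xi_k-e_{k-1})$ for $k\ge2$. By Lemma 1 below, the only increase in $\|v_k\|^2$ that can accumulate comes from $-2\omega_k\langle v_{k-1},e_{k-1}\rangle$. This term has size at most of order $\omega_k^{3/2}$.

To attain that size, the set must keep the direction of motion negatively correlated with the averaged noise. We provide a point for each relevant sample history. Separate *label* coordinates keep the iterate on the points belonging to the true history.

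### B. The Noise and the Directions

Write $\ell^2=\mathbb Rg\oplus\mathcal N\oplus\mathcal Z$, with infinite-dimensional noise space $\mathcal N$ and label space $\mathcal Z$. Time is divided into stages $n=1,2,\dots$. Stage $n$ consists of a *rest* $K_{n-1}<k<T_n$ followed by a *climb* $T_n\le k\le K_n$, where $K_0=-1$.

The noise is

$$\xi_k=\sum_{n\ge1}\sigma_n\zeta_k^{(n)},\qquad \sigma_n=2^{-n}/10 .$$

Here the $\zeta_k^{(n)}$ are independent, and $\zeta_k^{(n)}$ is uniform on the $2D_n$ signed vectors of an orthonormal basis of a subspace $\mathcal N_n\subset\mathcal N$. These subspaces are mutually orthogonal. Thus the $\xi_k$ are i.i.d. with mean zero, and $\|\xi_k\|,\|e_k\|\le1/10$.

A sequence $\zeta_1^{(n)},\dots,\zeta_{K_n+1}^{(n)}$ is *good* if its entries are pairwise orthogonal. We will choose $K_n$ before $D_n$, and take $D_n\ge2^n(K_n+1)^2/\delta$. By a union bound, all stages are then good with probability at least $1-\delta$.

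Fix a small absolute constant $\varepsilon>0$. For each $k\ge0$ we define a direction

$$p_k=R_kZ_k+R_k^2(s_kg-U_k).\tag{5}$$

The numbers $R_k\in(0,2\varepsilon]$ and $s_k\in[1,2]$ are deterministic. The vector $Z_k\in\mathcal Z$ has norm one, and $U_k\in\mathcal N$ has norm at most one. In particular $R_k\le\|p_k\|\le2R_k$. Let $P_k$ be the finite set of values taken by $p_k$ over all good sequences.

We set $R_0=\varepsilon$ and require

$$R_k\le\tfrac1{10}\min_{m<k}R_m\quad\text{if }k\ge1\text{ is in a rest or }k=T_n.\tag{6}$$

### C. A Climb

Fix a stage and drop its index. Put

$$t_{-1}=T-\lceil1/\omega_T\rceil,\qquad t_0=T,\qquad t_{j+1}=t_j+\lceil1/\omega_{t_j}\rceil\quad(j\ge0),$$

and let $W_j$ be the window of integers in $(t_{j-1},t_j]$. We call $T$ *large* if $t_{-1}\ge1$, $\sqrt{\omega_T}\le\varepsilon\sigma$, and the weights vary by at most 1% over any four consecutive windows. All sufficiently large integers have these properties.

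For a good sequence, define

$$u_j=|W_j|^{-1/2}\sum_{i\in W_j}\zeta_i,\qquad z_j=\tfrac12d_j+\tfrac{\sqrt3}2\,d(u_0,\dots,u_j).$$

The vectors $d_j$ and $d(u_0,\dots,u_j)$, over all stages, levels $j$ and possible histories, are distinct members of an orthonormal basis of $\mathcal Z$.

Along one good sequence, the $u_j$ are orthonormal, and so are the $z_j$. Labels of different levels are always orthogonal. Labels of the same level with different histories have inner product $1/4$.

For $t_0\le k<t_1$, set $U_k=u_0$ and $Z_k=z_0$. For $j\ge1$ and $t_j\le k<t_{j+1}$, set

$$\phi_k=\frac\pi2\,\frac{k-t_j+1}{t_{j+1}-t_j},\qquad U_k=\cos\phi_k\,u_{j-1}+\sin\phi_k\,u_j,\qquad Z_k=\cos\phi_k\,z_{j-1}+\sin\phi_k\,z_j .$$

Starting from $R_T$, let the sizes grow by

$$R_k=(1+\varepsilon\gamma_k)R_{k-1},\qquad \gamma_k=\sigma\omega_k^{3/2}.\tag{7}$$

The climb ends at the first index $K=t_{J+1}-1$ with $R_K\ge\varepsilon$. This index exists because $\sum\omega_k^{3/2}=\infty$, and it does not depend on $D$. Over two windows, $R_k$ grows by less than a factor of two. Hence $J\ge1$ and $R_K\le2\varepsilon$.

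The number $E_k=\langle e_k,U_k\rangle\in[0,1/10]$ is the same for all good sequences. Define $s_k$ as the unique solution in $[1,2]$ of

$$s_k(1-R_k^2s_k)=1+R_k^2+E_k(1-\omega_k/2).\tag{8}$$

### D. The Rests and the Feasible Set

During rest $n$, set $U_k=0$, $s_k=2$ and $Z_k=y_n$, where

$$y_1=d_0^{(1)},\qquad y_n=\big(d_{J_{n-1}}^{(n-1)}+d_0^{(n)}\big)/\sqrt2\quad(n\ge2).$$

The step-size stays constant during a rest, long enough to add one to $\sum\alpha_k$. Finally, put

$$X=\overline{\operatorname{conv}}\ \bigcup_{k\ge0}\alpha_{k+1}P_k,\qquad x_0=\alpha_1p_0.\tag{9}$$

The Appendix fixes the remaining parameters so that $x_k=\alpha_{k+1}p_k$ for all $k$ whenever all stages are good. The residual is then at least $\varepsilon/2$ at the end of every climb.

## V. Conclusion

For regular weights, the condition $\sum\omega_k^{3/2}<\infty$ marks exactly when the subsequential stationarity in [3] extends to the whole sequence, for all admissible step-sizes and in every separable Hilbert space. When the series diverges, a fixed convex set can turn vanishing, mean-zero gradient errors into a residual of constant size.

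The example uses very abrupt decreases of the step-size. For power-law weights, Theorem 2(b) shows that any example needs step-sizes that are at times smaller than every inverse power of $k$. We have not determined the slowest decrease that permits failure.

## References

[1] P. H. Calamai and J. J. Moré, "Projected gradient methods for linearly constrained problems," *Math. Program.*, vol. 39, 1987.

[2] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM J. Numer. Anal.*, vol. 25, 1988.

[3] N. Omidvar, A. Liu, V. Lau, D. H. K. Tsang and M. R. Pakravan, "Parallel stochastic optimization framework for large-scale non-convex stochastic problems," arXiv:1910.09901, 2019.

[4] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," *NeurIPS*, 2022.

[5] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, 2021.

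[6] C. Poon, J. Liang and C.-B. Schönlieb, "Local convergence properties of SAGA/Prox-SVRG and acceleration," *ICML*, 2018.

[7] J. Qiu, L. Jiang and A. Milzarek, "A normal map-based proximal stochastic gradient method: Convergence and identification properties," arXiv:2305.05828.

[8] A. M. Gupal and L. G. Bazhenov, "A stochastic analog of the conjugate gradient method," *Cybernetics*, vol. 8, 1972.

[9] A. Ruszczyński, "Feasible direction methods for stochastic programming problems," *Math. Program.*, vol. 19, 1980.

[10] Y. Yang, G. Scutari, D. P. Palomar and M. Pesavento, "A parallel decomposition method for nonconvex stochastic multi-agent optimization problems," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[11] Y. Gao, A. Rodomanov and S. U. Stich, "Non-convex stochastic composite optimization with Polyak momentum," arXiv:2403.02967, 2024.

[12] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *COLT*, 2019.

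[13] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[14] W. Ou, A. Paudice and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, 2017.

[16] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

[17] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[18] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

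[19] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

## Appendix: Proofs of the Results

We begin with four lemmas. The first two use standard arguments, close to those in [3] and [11]. The other two verify the geometry of the example.

The projection in (2) is characterized by

$$\langle h_k-v_k,\,x-x_k\rangle\ge0\qquad\text{for all }x\in X.\tag{10}$$

**Lemma 1.** We have $\|v_k\|^2\le\langle h_k,v_k\rangle$. For $k\ge2$, we also have $\|v_k\|\le\|v_{k-1}+h_k-h_{k-1}\|$.

*Proof.* The first claim is (10) with $x=x_{k-1}$. At index $k-1$ with $x=x_k$, (10) gives $\langle v_{k-1}-h_{k-1},v_k\rangle\ge0$. Add the two inequalities and apply Cauchy–Schwarz. ∎

Put $\bar h_k=h_k-e_k$ and $b_k=\bar h_k-\nabla F(x_k)$. Since $v_k-h_k\in N_X(x_k)$,

$$r(x_k)\le\|v_k\|+\|e_k\|+\|b_k\|.\tag{11}$$

From (2), we get $\bar h_k-\nabla F(x_{k-1})=(1-\omega_k)b_{k-1}$. Therefore

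$$\bar h_k-\bar h_{k-1}=-\omega_kb_{k-1},\qquad \|b_k\|\le(1-\omega_k)\|b_{k-1}\|+L\alpha_k\|v_k\|.\tag{12}$$

We use the following case of the Robbins–Siegmund theorem [17]. A nonnegative adapted process $Y_k$ converges almost surely to a finite limit if $\mathbb E[Y_k\mid\mathcal F_{k-1}]\le Y_{k-1}+c_k$ for summable constants $c_k\ge0$.

**Lemma 2.** Under Assumptions 1–3, almost surely $e_k\to0$, $b_k\to0$, the sequence $v_k$ is bounded, and $\sum\alpha_k\|v_k\|^2<\infty$.

*Proof.* We have

$$\mathbb E[\|e_k\|^2\mid\mathcal F_{k-1}]\le(1-\omega_k)\|e_{k-1}\|^2+\bar\sigma^2\omega_k^2.\tag{13}$$

So $\|e_k\|$ converges. Taking expectations and summing gives $\sum\omega_k\mathbb E\|e_{k-1}\|^2<\infty$, and (13) then gives $\sum\omega_k\mathbb E\|e_k\|^2<\infty$. Hence $e_k\to0$. It follows that $h_k$ is bounded, and so is $v_k$ by Lemma 1. Now (12) and $\alpha_k/\omega_k\to0$ give $b_k\to0$.

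Convexity of the square, applied to (12), gives

$$\|b_k\|^2\le(1-\omega_k)\|b_{k-1}\|^2+L^2\alpha_k^2\|v_k\|^2/\omega_k .$$

Smoothness, Lemma 1 and Young's inequality give

$$F(x_k)-F(x_{k-1})\le-\tfrac12\alpha_k(1-L\alpha_k)\|v_k\|^2+\alpha_k\big(\|e_k\|^2+\|b_{k-1}\|^2\big).$$

For large $k$, the increment of $F(x_k)+\|b_k\|^2$ is therefore at most $-\alpha_k\|v_k\|^2/4+\omega_k\|e_k\|^2$. Summing proves the last claim, since $F$ is bounded below on $X$. ∎

We turn to the example. Assume that all stages are good, that every $T_n$ is large, and that (6) holds. For $k\ge1$, put

$$w_k=g+e_k-p_{k-1}.$$

We will establish two properties:

- **(S1)** $\langle w_k,q\rangle>0$ for every $q\in P_m$ with $m<k$.
- **(S2)** $p_k$ is the unique minimizer of $\langle w_k,\cdot\rangle$ on $P_k$, and $\langle w_k,p_k\rangle<0$.

Write $q=R_mZ'+R_m^2(s_mg-U')\in P_m$, where primes refer to the good sequence that produces $q$. Expanding (5) gives

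$$\frac{\langle w_k,q\rangle}{R_m^2}=s_m(1-R_{k-1}^2s_{k-1})-\langle e_k,U'\rangle-R_{k-1}^2\langle U_{k-1},U'\rangle-\Lambda,\qquad \Lambda=\frac{R_{k-1}}{R_m}\langle Z_{k-1},Z'\rangle.\tag{14}$$

For small $\varepsilon$, it follows that

$$\Big|\frac{\langle w_k,q\rangle}{R_m^2}-(s_m-\Lambda)\Big|\le\frac1{10}+20\varepsilon^2\le\frac15.\tag{15}$$

At time $t_j$, the samples in $W_j$ carry strictly larger weights than all earlier samples. Any $u_j'$ is a normalized sum of $|W_j|$ orthogonal signed basis vectors. Hence

$$\langle e_{t_j},u_j-u_j'\rangle>0\qquad\text{whenever }u_j'\ne u_j.\tag{16}$$

**Lemma 3.** If $\varepsilon$ is a sufficiently small absolute constant, the following holds in every climb $[T,K]$. The inequality in (S1) holds for $T\le m<k\le K+1$, and (S2) holds for $T<k\le K$.

*Proof.* The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, are absolute. In particular, they do not depend on $\varepsilon$ or $\sigma$.

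*Step 1: Estimates along the climb.* Every sample $\zeta_i$ appearing in $U_k$ satisfies $0\le k-i\le4/\omega_k$, so $\omega_{k,i}\ge c\,\omega_k$. The windows involved have at least $1/(2\omega_k)$ elements, and $\cos\phi_k+\sin\phi_k\ge1$. Together with (4), this gives

$$c\,\gamma_k\le\omega_kE_k\le\gamma_k.\tag{17}$$

By construction, $\|U_k-U_{k-1}\|\le2\omega_k$ for $k>T$. Samples after time $m$ are orthogonal to $U_m$, so for $m\le k\le K+1$,

$$\langle e_k,U_m\rangle=\Pi\,E_m,\qquad \Pi=\prod_{i=m+1}^k(1-\omega_i).\tag{18}$$

The component of $e_k$ in this stage's noise space has norm at most $\sigma\sqrt{\omega_k}$. Thus

$$|E_k-E_{k-1}|\le|\langle e_k,U_k-U_{k-1}\rangle|+\omega_kE_{k-1}\le C\gamma_k .$$

The left side of (8) has derivative at least $1/2$ in $s_k$ on $[1,2]$. Using (7), we obtain

$$|s_k-s_{k-1}|\le C\gamma_k,\qquad |R_k^2s_k-R_{k-1}^2s_{k-1}|\le C\varepsilon\gamma_k.\tag{19}$$

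Now fix $k\in(T,K+1]$ and $m\in[T,\min(k,K)]$. Let $j$ satisfy $t_j\le m<t_{j+1}$.

If $k>t_{j+2}$, then $Z_{k-1}$ uses only levels above $j$. So $\Lambda=0$ for all $q\in P_m$, and (15) gives $\langle w_k,q\rangle>0$.

We may therefore assume $k\le t_{j+2}$. Then $k-m\le3/\omega_m$, the relevant weights are within 1% of $\omega_m$, and $R_{k-1}/R_m\in[0.99,1.01]$.

*Step 2: The true history.* Let $\chi=\langle U_{k-1},U_m\rangle=\langle Z_{k-1},Z_m\rangle\le1$. Substituting (7), (8), (18) and (19) into (14) gives

$$\frac{\langle w_k,p_m\rangle}{R_m^2}=(1+R_m^2)(1-\chi)+E_m\Big(1-\frac{\omega_m}2-\Pi\Big)+O\big(\varepsilon(k-m+1)\gamma_m\big).\tag{20}$$

If $k=m$, then $\Pi=1$ and $1-\chi\le2\omega_m^2\le2\varepsilon\gamma_m$. By (17), the right side of (20) is at most $(-c/2+C\varepsilon)\gamma_m<0$.

If $k>m$, then $1-\Pi\ge\omega_{m+1}\ge0.99\,\omega_m$. Since $(k-m)\omega_m\le3$,

$$1-\frac{\omega_m}{2}-\Pi\ \ge\ \frac{1-\Pi}3\ \ge\ c\,(k-m)\omega_m .$$

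The right side of (20) is then at least $(c-C\varepsilon)(k-m)\gamma_m>0$, after adjusting the constants. So $p_m$ satisfies the required sign condition in both cases.

*Step 3: Other histories.* It remains to show that each $q\in P_m\setminus\{p_m\}$ satisfies

$$\langle w_k,q\rangle>0\quad\text{or}\quad\langle w_k,q\rangle>\langle w_k,p_m\rangle.\tag{21}$$

The histories $(u_0',\dots,u_j')$ and $(u_0,\dots,u_j)$ differ. Suppose first that $j=0$, or that they already differ before level $j$, or that $k>t_{j+1}$. In each case $Z_{k-1}$ and $Z'$ have no label in common. Hence $\langle Z_{k-1},Z'\rangle\le1/4$, and (15) gives $\langle w_k,q\rangle>0$.

In the remaining case, $j\ge1$, the histories differ only at level $j$, and $t_j\le k\le t_{j+1}$. Put $\psi=\frac\pi2(k-t_j)/(t_{j+1}-t_j)$. Then

$$U_{k-1}=\cos\psi\,u_{j-1}+\sin\psi\,u_j,\qquad Z_{k-1}=\cos\psi\,z_{j-1}+\sin\psi\,z_j .$$

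The vector $u_j'$ is orthogonal to $u_{j-1}'=u_{j-1}$, so (14) yields

$$\frac{\langle w_k,q-p_m\rangle}{R_m^2\sin\phi_m}=\langle e_k,u_j-u_j'\rangle+R_{k-1}^2\sin\psi\,\big(1-\langle u_j,u_j'\rangle\big)+\frac{3R_{k-1}}{4R_m}\sin\psi .$$

The middle term is nonnegative, and the last is at least $(k-t_j)\omega_m/4$.

For the first term, write $e_k$ as a positive multiple of $e_{t_j}$ plus the contributions of $k-t_j$ newer samples. The old part contributes a strictly positive amount by (16). Each new sample contributes at least $-2\sigma\omega_m|W_j|^{-1/2}\ge-C\gamma_m$.

The total is therefore strictly greater than $(k-t_j)(\omega_m/4-C\gamma_m)$. This is nonnegative because $\gamma_m\le\varepsilon\omega_m$, which proves (21). ∎

**Lemma 4.** Properties (S1) and (S2) hold for every $k\ge1$.

*Proof.* For (S1), Lemma 3 covers the case in which $m$ and $k-1$ belong to the same climb. Three cases remain.

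- If $m=k-1$ lies in a rest, then $\Lambda=1$ and $s_m=2$.
- If $m<k-1$ and $k-1$ lies in a rest, then $\Lambda\le1/10$ by (6).
- If $k-1$ lies in climb $n$ and $m<T_n$, then $\Lambda=0$ unless $m$ lies in rest $n$ and $k-1<t_2$. In that event, $R_{k-1}\le2R_{T_n}\le R_m/5$, so $\Lambda\le1/5$.

In each case, (15) gives $\langle w_k,q\rangle>0$.

For (S2), it remains to consider $k$ in a rest and $k=T_n$. Here $\langle Z_{k-1},Z_k\rangle\ge1/(2\sqrt2)$ and $R_{k-1}/R_k\ge10$. So $\Lambda>3$ for $q=p_k$, and (15) gives $\langle w_k,p_k\rangle<0$.

In a rest, $P_k$ has only one element. At $k=T_n$, we have $U_{k-1}=0$, and $\Lambda$ is the same for every $q\in P_k$. Uniqueness then follows from (14) and (16). ∎

### A. Proof of Theorem 1

*Choice of parameters.* Define

$$\tilde w_k=w_k+\frac{\alpha_{k+1}}{\alpha_k}\,p_k .$$

For nonincreasing step-sizes, $\|\tilde w_k\|\le2$. We choose the parameters in order of time so that, for all good outcomes and all $k\ge1$:

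1. Properties (S1) and (S2) hold with $\tilde w_k$ in place of $w_k$.
2. Every $x\in\alpha_{k+1}P_k$ satisfies $2\|x\|\le|\langle\tilde w_i,\alpha_{i+1}p_i\rangle|$ for $1\le i<k$.

Noise from later climbs is orthogonal to all directions defined so far. Each time $k$ thus imposes only finitely many conditions, and they involve no later choices.

Start with a large $T_1$ and $\alpha_1=1/T_1$.

At a rest index $k\ge1$, set $\alpha_{k+1}=\alpha_k$ and choose $R_k$ small. As $R_k\to0$, we have $\tilde w_k\to w_k$, so (S1) persists. Also

$$\langle\tilde w_k,p_k\rangle/R_k\to-R_{k-1}\langle Z_{k-1},Z_k\rangle<0 .$$

A sufficiently small $R_k$ therefore satisfies (6) and both requirements.

At $k=T_n$, choose $R_k$ satisfying (6). This determines $K_n$. Then choose $D_n$, which determines all the sets $P_k$ of the climb.

For $k=T_n,\dots,K_n$ in turn, choose $\alpha_{k+1}\le\min\{\alpha_k,\omega_{k+1}/n\}$ small enough for both requirements. This is possible because the inequalities of Lemma 4 are strict.

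At $k=K_n$, take $\alpha_{K_n+1}=1/N$ for an integer $N\ge K_n$, and put $T_{n+1}=K_n+N$. Choose $N$ so that, in addition, $T_{n+1}$ is large and $N\omega_{2N}\ge n$. The latter is possible because $k\omega_k\to\infty$.

*Admissibility.* The step-sizes are deterministic and nonincreasing, and each rest adds one to their sum. For $T_n<k\le T_{n+1}$, we have $\alpha_k/\omega_k\le1/n$. Hence $\alpha_k/\omega_k\to0$, which also gives $\sum\alpha_k^2<\infty$.

The finite sets $\alpha_{k+1}P_k$ lie in the unit ball and shrink to zero. Their union with $\{0\}$ is compact, so its closed convex hull $X$ is compact. By (5), $F=\langle g,\cdot\rangle$ is nonnegative on $X$. Thus $0\in X$ is a minimizer.

*The trajectory.* Suppose that all stages are good and that $x_{k-1}=\alpha_kp_{k-1}$. The point $\hat x=\alpha_{k+1}p_k$ satisfies

$$\hat x-(x_{k-1}-\alpha_kh_k)=\alpha_k\tilde w_k .$$

So $x_k=\hat x$ provided that $\langle\tilde w_k,x\rangle\ge\langle\tilde w_k,\hat x\rangle$ on $X$. It suffices to check points $x\in\alpha_{m+1}P_m$.

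- For $m<k$, requirement 1 makes the left side positive and the right side negative.
- For $m=k$, the inequality is the minimality in (S2).
- For $m>k$, requirement 2 gives $\langle\tilde w_k,x\rangle\ge-2\|x\|\ge\langle\tilde w_k,\hat x\rangle$.

By induction, $x_k=\alpha_{k+1}p_k$ for all $k$, and so $x_k\to0$. Lemma 2 gives $h_k\to g$ almost surely.

*The residual.* Let $K=K_n$. Since $0\in X$, every vector in $N_X(x_K)$ has nonnegative inner product with $x_K$. Therefore

$$r(x_K)\ge\frac{\langle g,x_K\rangle}{\|x_K\|}=\frac{s_KR_K^2}{\|p_K\|}\ge\frac{R_K}2\ge\frac\varepsilon2.\tag{22}$$

Also, $\|v_{K+1}\|=\|p_K-p_{K+1}\|\ge R_K-R_K/5\ge\varepsilon/2$. The theorem holds with $c_0=\varepsilon/2$. ∎

### B. Proof of Theorem 2

By (11) and Lemma 2, it is enough to prove $v_k\to0$. We discard the null sets on which the almost sure statements used below fail. Suppose that $\limsup\|v_k\|>\theta>0$ on a remaining sample path, and fix any $\theta_0\in(0,\theta)$.

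Lemma 2 and $\sum\alpha_k=\infty$ give $\liminf\|v_k\|=0$. So there are intervals $[m,n]$, with $m\to\infty$, such that

$$\|v_m\|\le\theta_0,\qquad \|v_k\|>\theta_0\ \ (m<k\le n),\qquad \|v_n\|>\theta .$$

Below, $o(1)$ refers to this sequence of intervals. By Lemma 2,

$$\sum_{k=m+1}^n\alpha_k\|v_k\|\le\theta_0^{-1}\sum_{k>m}\alpha_k\|v_k\|^2=o(1).\tag{23}$$

Summing (12) then gives

$$V:=\sum_{k=m+1}^n\|\bar h_k-\bar h_{k-1}\|\le\|b_m\|+L\sum_{k=m+1}^n\alpha_k\|v_k\|=o(1).\tag{24}$$

*Case (a).* By Lemma 1,

$$\|v_k\|^2-\|v_{k-1}\|^2\le2\big\langle v_{k-1},\ \bar h_k-\bar h_{k-1}+\omega_k\xi_k-\omega_ke_{k-1}\big\rangle+\|h_k-h_{k-1}\|^2 .$$

The following three series converge almost surely.

- The series $\sum\omega_k\langle v_{k-1},\xi_k\rangle$ is an $L^2$-bounded martingale, because $\mathbb E\|v_k\|^2\le\mathbb E\|h_k\|^2$ is bounded.
- The series $\sum\|h_k-h_{k-1}\|^2$ has terms of mean $O(\omega_k^2)$.
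- The series $\sum\omega_k\|e_{k-1}\|$ has terms of mean at most $\bar\sigma\,\omega_{k-1}^{3/2}$, by (4).

Summing over $(m,n]$ and using (24) gives $\|v_n\|^2\le\|v_m\|^2+o(1)$. This is a contradiction.

*Case (b).* Choose $\nu\in(\kappa,a-1/2)$. Since $k\omega_k\to\infty$, we have $k^{2\nu}(1-\omega_k)\le(k-1)^{2\nu}$ for large $k$. Also $\sum k^{2\nu}\omega_k^2<\infty$. By (13) and the Robbins–Siegmund theorem, $\|e_k\|=O(k^{-\nu})$ almost surely. Constants below may depend on the path and on $\theta_0$.

We compare successive suffix averages, as in [18], but weight them by path length. Put $\ell_i=\alpha_i\|v_i\|$, and for $m\le k<n$ define

$$S_k=\sum_{i=k+1}^n\ell_i,\qquad \mu_k=\frac1{S_k}\sum_{i=k+1}^n\ell_i\|v_i\|,\qquad Q_k=\sum_{i=k+1}^n\ell_i\|h_i-h_k\| .$$

Lemma 1 and (10) give

$$S_k\mu_k\le\langle h_k,x_k-x_n\rangle+Q_k\le\langle v_k,x_k-x_n\rangle+Q_k\le S_k\|v_k\|+Q_k .$$

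Thus $\mu_m\le\|v_m\|+Q_m/S_m$. For $m<k<n$, the same bound gives

$$\mu_k-\mu_{k-1}=\frac{\ell_k}{S_{k-1}}\big(\mu_k-\|v_k\|\big)\le\Big(\frac1{S_k}-\frac1{S_{k-1}}\Big)Q_k .$$

Moreover,

$$Q_k\le\sum_{i=k+1}^nS_{i-1}\|\bar h_i-\bar h_{i-1}\|+Ck^{-\nu}S_k .$$

Sum these bounds and use $\mu_{n-1}=\|v_n\|$. The coefficient of each $\|\bar h_i-\bar h_{i-1}\|$ telescopes to one, so

$$\|v_n\|\le\|v_m\|+V+Cm^{-\nu}+C\sum_{k=m+1}^{n-1}k^{-\nu}\log\frac{S_{k-1}}{S_k}.$$

For large $m$, (23) gives $\theta_0\alpha_{k+1}\le S_k\le1$. Hence $0\le\log(1/S_k)\le Ck^\kappa$. Summation by parts bounds the last sum by $O(m^{\kappa-\nu})$. Therefore $\|v_n\|\le\|v_m\|+o(1)$, again a contradiction.

*Case (c).* We use compactness of the unit sphere, in the spirit of length bounds for descent curves [19]. Choose $J$ so that any $J$ unit vectors in $H$ include two with inner product at least $3/4$. Take $\theta_0=2^{-J}\theta$, and put $\rho_j=2^j\theta_0$ for $1\le j\le J$.

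By (24) and $e_k\to0$, the vectors $h_k$ vary by $o(1)$ over $[m,n]$. Let $k_j$ be the last index in $[m,n]$ with $\|v_k\|\le\rho_j$. Lemma 1 gives $\|v_{k_j}\|=\rho_j+o(1)$, so $k_1<\dots<k_J$ for large $m$.

Fix $i<j$, and put $y=x_{k_i}-x_{k_j}$. For $k_i<k\le k_j$, Lemma 1 gives $\langle h_{k_i},v_k\rangle\ge(\rho_i-o(1))\|v_k\|$. Multiply by $\alpha_k$ and sum. This shows that $y\ne0$ and that $\hat y=y/\|y\|$ satisfies $\langle h_{k_i},\hat y\rangle\ge\rho_i-o(1)$.

By (10) at $k_i$,

$$\rho_i-o(1)\le\langle h_{k_i},\hat y\rangle\le\langle v_{k_i},\hat y\rangle\le\|v_{k_i}\|\le\rho_i .$$

Hence $\hat y=v_{k_i}/\rho_i+o(1)$. By (10) at $k_j$,

$$\langle v_{k_j},\hat y\rangle\le\langle h_{k_j},\hat y\rangle\le\rho_i+o(1).$$

So the cosine between $v_{k_i}$ and $v_{k_j}$ is at most $\rho_i/\rho_j+o(1)\le1/2+o(1)$ for every pair $i<j$. This contradicts the choice of $J$. ∎

### C. Proof of Theorem 3

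Suppose first that $\sum\omega_k^{3/2}<\infty$. For a problem in $\mathcal L$, we have $h_k=g+e_k$, $\|v_k\|\le2$ and $\mathbb E\|e_k\|^2\le\omega_k$. For $k\ge2$, Lemma 1 gives

$$\mathbb E\|v_k\|^2\le\mathbb E\|v_{k-1}\|^2+4\omega_k\sqrt{\omega_{k-1}}+4\omega_k^2\le\mathbb E\|v_{k-1}\|^2+8\omega_{k-1}^{3/2}.$$

Lemma 1 also gives $\|v_k\|^2\le2\langle g,v_k\rangle+\|e_k\|^2$. Multiplying by $\alpha_k$ and summing yields

$$\sum_k\alpha_k\mathbb E\|v_k\|^2\le A:=4+\sum_k\alpha_k\omega_k<\infty .$$

Consequently, for all $1\le m\le k$,

$$\mathbb E\|v_k\|^2\le\frac{A}{\sum_{i=m}^k\alpha_i}+8\sum_{i\ge m}\omega_i^{3/2}.$$

This bound is uniform over $\mathcal L$. Let $k\to\infty$ and then $m\to\infty$. Since $b_k=0$, inequality (11) gives the claimed uniform convergence.

Now suppose that the series diverges, and take the example of Theorem 1 with $\delta=1/2$. For a given $n$, keep only the first $n$ noise components, and replace $X$ by the polytope

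$$\operatorname{conv}\Big(\{0\}\cup\bigcup_{k\le K_n}\alpha_{k+1}P_k\Big).$$

All the data lie in a finite-dimensional subspace, so this problem belongs to $\mathcal L$. The discarded noise is orthogonal to the polytope. The projection inequalities up to time $K_n$ therefore remain valid, and so does (22).

Hence $\sup_{\mathcal L}\mathbb E\,r(x_{K_n})^2\ge c_0^2/2$ for every $n$, with one common step-size sequence. ∎
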